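\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\maj}{maj}

\title{The Entropy Threshold for Symmetry-Equivariant\\
Policy Gradient Learning in Dec-POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forkel et al.\ showed that every Dec-POMDP has a finite entropy threshold above which the tabular softmax policy gradient flow converges to a single symmetry-equivariant policy. We determine the worst-case size of this threshold up to an absolute constant. For $n\ge 2$ agents, horizon $T$ and returns of range $\Delta$, it lies between $\frac1{80}\Delta\,n^{(T-1)/(2T)}$ and $12\,\Delta\,n^{(T-1)/(2T)}$. An entropy coefficient above $12\Delta\sqrt n$ therefore suffices for every horizon and for any number of states, actions and observations. Above our threshold, stochastic policy gradient ascent with Robbins--Monro steps also converges almost surely to the same policy, from every initialization and without projection. This proves a conjecture of Forkel et al. Their further conjecture, that the iterates converge for every positive entropy coefficient, is false: we give a two-agent Dec-POMDP in which REINFORCE almost surely has no limit.
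\end{abstract}

\section{Introduction}

Agents trained together in \textit{self-play} (SP) can settle on an arbitrary convention, and then fail in \textit{cross-play} (XP) with agents from another training run. An entropy bonus can remove this arbitrariness. As an example, take the one-round game with common payoff matrix
\begin{equation}\label{eq:payoff}
\begin{bmatrix} 1&-1\\ -1&1\end{bmatrix}.
\end{equation}
If agent $i$ has logits $(z_i,-z_i)$ and the entropy coefficient is $\alpha$, then the regularized policy gradient vanishes exactly when $\alpha z_1=\tanh z_2$ and $\alpha z_2=\tanh z_1$. For $\alpha<1$ there are two non-zero solutions, which are incompatible conventions. For $\alpha\ge1$ only the symmetric solution remains.

Forkel, Ruhdorfer, Beukman, Bulling and Foerster \cite[Theorem 3.1]{forkel} proved that such a threshold exists in every decentralized partially observable Markov decision process (Dec-POMDP). For large $\alpha$ the regularized policy gradient has one zero, this zero is symmetry-equivariant, and the exact flow converges to it. Their theorem leaves two questions open. First, the threshold comes from the implicit function theorem, with no bound on its size. Second, the theorem does not cover the algorithm one actually runs, which takes finite steps along sampled gradients. The errata of \cite{forkel} withdraw an earlier proof of almost sure convergence above the threshold and leave it as a conjecture. Their main text conjectures convergence to some limit for every $\alpha>0$.

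\paragraph{Our contribution on the threshold:} We prove that $\alpha>12\Delta\,n^{(T-1)/(2T)}$ suffices, where $\Delta$ measures the range of the return (Theorem~\ref{thm:main}). For all $n\ge2$ and $T\ge1$, the constant $12$ cannot be replaced by anything below $1/80$ (Theorem~\ref{thm:lower}). Relative to $\Delta$, the worst-case threshold is thus of constant order for one round, of order $n^{1/4}$ for two rounds, and of order $\sqrt n$ for $T\ge\log n$ rounds.

\paragraph{Our contribution on stochastic learning:} We settle both conjectures. Above the threshold, the stochastic iterates converge almost surely to the equivariant policy (Theorem~\ref{thm:main}). For every $\alpha>0$ they stay bounded almost surely, but they can fail to converge with probability one (Theorem~\ref{thm:cycle}).

\section{Background}

\paragraph{Dec-POMDPs:} We use the model of \cite{forkel}. There are $n$ agents, finite sets of states, actions and observations, a horizon $T$ and a discount factor $\gamma\in(0,1]$. In state $s_t$, agent $i$ observes a function $o^i_t$ of $s_t$, which determines its legal actions. The joint action $a_t$ leads to a random state $s_{t+1}$ and a common reward $r_{t+1}=\mathcal R(s_{t+1},s_t,a_t)$. We write $\tau_t=(s_0,a_0,\dots,s_t)$ for the full history and $\tau^i_t=(o^i_0,a^i_0,\dots,o^i_t)$ for the action-observation history (AOH) of agent $i$. Given $\tau_t$, the agents draw their actions independently, each using only its own AOH. The SP return $J_{\text{SP}}$ is the expectation of $\sum_{t<T}\gamma^tr_{t+1}$.

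Let $\cH_t$, for $0\le t<T$, be the set of possible AOHs at time $t$, each tagged with its agent. The tabular softmax policy is $\pi_\theta(a|h)\propto\exp\theta(h,a)$. Its parameter lies in the space $\Theta$ of centered logits, that is, $\sum_a\theta(h,a)=0$ for every $h$. We write $P_\theta$ and $\E_\theta$ for the law of $\tau_T$ and its expectation, and $p_\theta(h)>0$ for the probability that $h$ occurs. All the laws $P_\theta$ have the same support, and we discard trajectories outside it.

\paragraph{Symmetries:} A symmetry \cite{hu,forkel} permutes the states and each agent's actions and observations, while preserving the initial distribution, transitions, rewards, observation functions and legal action sets. It acts on policies and on logits by relabeling. A joint policy is \textit{symmetry-equivariant} if every symmetry fixes it.

\paragraph{Entropy regularized policy gradients:} The REINFORCE estimator with entropy coefficient $\alpha>0$ is
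\begin{equation}\label{eq:reinforce}
\hat F(\theta,\tau_T):=\sum_{t<T}\gamma^t\sum_{i=1}^n\Big(\alpha\nabla_\theta\Ent(\pi_\theta(\cdot|\tau^i_t))+\nabla_\theta\log\pi_\theta(a^i_t|\tau^i_t)\sum_{t'=t}^{T-1}\gamma^{t'-t}r_{t'+1}\Big).
\end{equation}
Its mean $F(\theta):=\E_\theta[\hat F(\theta,\tau_T)]$ is the vector field denoted $\nabla^\alpha_\theta J_{\text{SP}}(\pi_\theta)$ in \cite{forkel}. In general it is not a gradient. For an AOH $h\in\cH_t$ of agent $i$, let $Q_\theta(h,a):=\E_\theta[\sum_{t'\ge t}\gamma^{t'-t}r_{t'+1}\mid\tau^i_t=h,\,a^i_t=a]$. Differentiating the softmax gives
\begin{equation}\label{eq:field}
F(\theta)(h,a)=\gamma^tp_\theta(h)\pi_\theta(a|h)\Big((Q_\theta-\alpha\theta)(h,a)-\sum_b\pi_\theta(b|h)(Q_\theta-\alpha\theta)(h,b)\Big).
\end{equation}
So $F(\theta)=0$ if and only if $(Q_\theta-\alpha\theta)(h,\cdot)$ is constant for every $h$.

The \textit{flow} is the solution of $\mathrm d\theta_x/\mathrm dx=F(\theta_x)$. \textit{Stochastic policy gradient ascent} is any sequence
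\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\eta_k\big(F(\theta_k)+\xi_{k+1}\big),\qquad\theta_0\in\Theta,
\end{equation}
with deterministic steps $\eta_k>0$ and noise $\xi_k\in\Theta$ adapted to a filtration $(\mathcal F_k)$, such that for some constant $C_\xi$
\[
\sum_k\eta_k=\infty,\quad\sum_k\eta_k^2<\infty,\quad\E[\xi_{k+1}|\mathcal F_k]=0,\quad\E[\|\xi_{k+1}\|^2|\mathcal F_k]\le C_\xi(1+\|\theta_k\|^2).
\]
This covers exact gradients. It also covers REINFORCE with any batch size, since $\hat F$ is uniformly bounded. An estimator with values outside $\Theta$ can be centered without changing the policies.

\paragraph{The scale of the rewards:} Multiplying the rewards and $\alpha$ by one positive number only rescales $F$, so a threshold must be stated relative to the rewards. Write $\osc g:=\max g-\min g$.

\begin{definition}\label{def:scale}
A number $\Delta>0$ is a \emph{reward scale} if $\sum_{t<T}\gamma^tr_{t+1}=\sum_{l<T}g_l$, where $g_l$ is a function of $\tau_{l+1}$ and $\sum_{l\ge t}\osc g_l\le\gamma^t\Delta$ for all $0\le t<T$.
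\end{definition}

For $\gamma=1$ the range of the total return is a reward scale: let $g_{T-1}$ be the whole return. For any $\gamma$, the choice $g_l=\gamma^lr_{l+1}$ gives the scale $(\osc\mathcal R)\sum_{t<T}\gamma^t$. Summation by parts shows that the largest range of the running score, $\max_t\osc(r_1+\dots+r_t)$, is also a reward scale.

\section{How much entropy regularization leads to symmetry-equivariant policies}

Throughout we write
\[
\Lambda:=n^{(T-1)/(2T)}\le\sqrt n .
\]
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider a Dec-POMDP with $n$ agents, horizon $T$ and reward scale $\Delta$, and let $\alpha>12\Delta\Lambda$. Then:
\begin{enumerate}
\item[(a)] $F$ has exactly one zero $\theta^\alpha\in\Theta$, and $\pi_{\theta^\alpha}$ is symmetry-equivariant.
\item[(b)] From every $\theta_0\in\Theta$, the flow converges to $\theta^\alpha$ exponentially fast.
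\item[(c)] From every $\theta_0\in\Theta$, the sequence \eqref{eq:sa} converges to $\theta^\alpha$ almost surely.
\end{enumerate}
\end{theorem}

Independent runs therefore have equal XP and SP returns in the limit, even if they use different initializations, step sizes and estimators. The passage from the flow to the iterates does not depend on our particular threshold. By Lemma~\ref{lem:bounded}, the convergence in (c) holds for every $\alpha>0$ at which the flow has a globally asymptotically stable zero.

\paragraph{Why long horizons do no harm:} An agent's belief at a rare AOH can be very sensitive to the earlier policies of its partners. We therefore bound the change in the $Q$-values on average over AOHs, using the same weights $p_\theta(h)\pi_\theta(a|h)$ that appear in \eqref{eq:field}. Along one agent's AOHs, the conditional expectation of the return is a bounded martingale. Lemma~\ref{lem:martingale} bounds the total change in its increments by the relative entropy between the two trajectory laws, whatever the number of steps. Summing over agents shows that earlier policies influence later $Q$-values with gain $O(\sqrt n)$. By orthogonality, simultaneous and later policies have gain $O(1)$. A feedback loop can take at most $T-1$ forward steps before it must turn back, which explains the exponent in $\Lambda$.

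\paragraph{Why the threshold cannot be lowered:} Such a loop exists. A team of $k$ agents amplifies a small bias by a factor of order $\sqrt k$ through a majority vote, and the vote can shift the beliefs of the next team. In Appendix~\ref{app:lower} we chain $T-1$ votes and obtain the following.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $T\ge1$, $\Delta>0$ and $0<\alpha\le\Delta\Lambda/80$. There is a Dec-POMDP with $n$ agents, horizon $T$, $\gamma=1$, at most two legal actions per AOH and returns of range at most $\Delta$, in which $F$ has a zero that is not symmetry-equivariant. Moreover, from a non-empty open set of initializations the flow stays bounded away from all equivariant policies.
\end{theorem}

\paragraph{Why convergence can fail at low entropy:} If the feedback loop is negative instead of positive, the zero of $F$ can be unique and yet unstable. Two agents suffice for this, as we show in Appendix~\ref{app:cycle}.

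\begin{theorem}\label{thm:cycle}
For every $\alpha>0$ there is a Dec-POMDP with $n=2$, $T=4$ and $\gamma=1$ with the following property. Run \eqref{eq:sa} with the estimator \eqref{eq:reinforce}, one fresh episode per step, and $\eta_k=\eta_0(k+1)^{-\beta}$, where $\eta_0>0$ and $\frac12<\beta\le1$. Then for every $\theta_0\in\Theta$, almost surely neither $\theta_k$ nor $\pi_{\theta_k}$ converges.
\end{theorem}

\paragraph{Limitation: the threshold is a worst-case bound:} We have not optimized the constants, and a given Dec-POMDP can have a far smaller threshold. Hanabi has reward scale $25$, so Theorem~\ref{thm:main} does not explain why $\alpha=0.05$ already works in the experiments of \cite{forkel}. The rate in (b) depends on the Dec-POMDP. Finally, $\pi_{\theta^\alpha}$ is close to uniform above our threshold, so one would greedify it as in \cite{forkel}. The result is equivariant when ties are split evenly, but the examples in \cite{forkel} show that it can be suboptimal.

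\section{Related Work}

The closest work is \cite{forkel}. We take three ideas from it: very negative centered logits are pushed upwards, a unique zero must be equivariant, and the squared distance to the zero can serve as a Lyapunov function. The zeros of $F$ are the logit agent quantal response equilibria of \cite{mckelvey}.

Other high-entropy guarantees concern different dynamics or objectives. \cite{sun} proves linear convergence of natural policy gradient in games with enough regularization. \cite{xie} proves uniqueness, and convergence of mirror updates, in Markov games with incomplete information, assuming that the regularization dominates a coupling constant. \cite{wang} gives a sharp spectral condition for logit systems with affine payoffs, whereas $Q_\theta$ is in general not affine in the policy. \cite{zhang} proves finite-time guarantees in networked MDPs for an entropy bonus with policy-independent state weights, so that there is an objective function. To our knowledge, no horizon-free threshold for $F$ was known, nor the dependence on $n$ and $T$.

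For one agent and the maximum entropy objective, \cite{mei} treats exact gradients and \cite{ding} treats stochastic ones. Policy gradient methods are known to cycle in general-sum games \cite{mazumdar}, while in Theorem~\ref{thm:cycle} the agents share one reward. Our proofs use the ODE method \cite{benaim,borkar}, the supermartingale argument of \cite{robbins}, Pemantle's non-convergence theorem \cite{pemantle} and classical martingale inequalities \cite{garsia}. Our examples use two familiar mechanisms, namely amplification by majority \cite{odonnell} and oscillation in a negative feedback ring \cite{elowitz}.

\section{Conclusion}

In the worst case, the entropy coefficient needed to prevent symmetry-breaking is of order $\Delta\,n^{(T-1)/(2T)}$. Above this level, sampled policy gradients lead almost surely to one equivariant policy. Below it, learning can break symmetries or fail to converge. The optimal constant remains open, as does the question of which structure makes the threshold so much smaller in games like Hanabi.

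\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof rests on four lemmas. The first two confine the logits, and the last two bound the dependence of the $Q$-values on the policy.

For a function $g$ of the trajectory and an AOH $h\in\cH_t$ of agent $i$, put $q^g_\theta(h,a):=\E_\theta[g\mid\tau^i_t=h,\,a^i_t=a]$. The difference $\sum_{l\ge t}\gamma^lr_{l+1}-\sum_{l\ge t}g_l$ is a function of $\tau_t$, and the law of $\tau_t$ given $(h,a)$ does not depend on $a$. Hence
\begin{equation}\label{eq:decomp}
\gamma^tQ_\theta(h,\cdot)=\sum_{l\ge t}q^{g_l}_\theta(h,\cdot)+\text{const},\qquad\text{and so}\qquad\osc Q_\theta(h,\cdot)\le\Delta .
\end{equation}
Let $\bar\theta(h):=\sum_a\pi_\theta(a|h)\theta(h,a)$. By \eqref{eq:field} and \eqref{eq:decomp},
\begin{equation}\label{eq:sign}
F(\theta)(h,a)=\gamma^tp_\theta(h)\pi_\theta(a|h)\big(\epsilon-\alpha(\theta(h,a)-\bar\theta(h))\big)\quad\text{for some }\epsilon=\epsilon(\theta,h,a)\in[-\Delta,\Delta].
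\end{equation}
Let $\avg$ denote the uniform average over the legal actions at $h$, and let $\psi(y):=y(e^y-1)\ge0$. Since the logits are centered,
\begin{equation}\label{eq:mean}
\bar\theta(h)=\frac{\avg\psi(\theta(h,\cdot))}{\avg e^{\theta(h,\cdot)}}\ge0,\qquad 1\le\avg e^{\theta(h,\cdot)}\le e^{\bar\theta(h)} .
\end{equation}
The lower bound $1$ is Jensen's inequality. The upper bound holds because $\bar\theta(h)-\log\avg e^{\theta(h,\cdot)}$ is the relative entropy of $\pi_\theta(\cdot|h)$ with respect to the uniform distribution.

\begin{lemma}\label{lem:bounded}
Let $\alpha>0$. Every solution of the flow is bounded for $x\ge0$, and the sequence \eqref{eq:sa} is almost surely bounded. If $\theta^*$ is a globally asymptotically stable zero of $F$, then $\theta_k\to\theta^*$ almost surely.
\end{lemma}

\begin{proof}
Each coordinate of $F$ is a polynomial in the bounded quantities $\pi_\theta(a|h)$ and $\pi_\theta(a|h)\log\pi_\theta(a|h)$. Such polynomials are closed under differentiation in $\theta$, so $F$ is smooth, bounded and Lipschitz. Define
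\[
W(\theta):=1+\sum_{h,a}\min\{0,\ \theta(h,a)+\Delta/\alpha\}^2 .
\]
By \eqref{eq:sign} and \eqref{eq:mean}, $F(\theta)(h,a)\ge0$ whenever $\theta(h,a)\le-\Delta/\alpha$. Thus $\langle\nabla W,F\rangle\le0$ on $\Theta$. All logits are at least $-\Delta/\alpha-\sqrt{W(\theta)}$ and they are centered, so $\|\theta\|^2\le C_1W(\theta)$ for a constant $C_1$. This proves that the flow is bounded.

The gradient $\nabla W$ is $2$-Lipschitz, so $W(\theta+v)\le W(\theta)+\langle\nabla W(\theta),v\rangle+\|v\|^2$. Therefore
\[
\E[W(\theta_{k+1})|\mathcal F_k]\le W(\theta_k)+\eta_k^2\big(\|F(\theta_k)\|^2+C_\xi(1+\|\theta_k\|^2)\big)\le(1+C_2\eta_k^2)W(\theta_k)
\]
for a constant $C_2$. So $W(\theta_k)/\prod_{j<k}(1+C_2\eta_j^2)$ is a non-negative supermartingale. The product converges, and hence $\sup_k\|\theta_k\|<\infty$ almost surely.

We now use the basic theorem of the ODE method \cite{benaim}, in the form of \cite[Chapter 2]{borkar}. It states that if $F$ is Lipschitz, the steps and noise satisfy the conditions below \eqref{eq:sa}, and the iterates are almost surely bounded, then they converge almost surely to a compact invariant set of the flow, which may be random. A globally asymptotically stable zero attracts compact sets uniformly. So $\{\theta^*\}$ is the only non-empty compact invariant set.
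\end{proof}

The bound on the logits in \cite[Lemma A.1]{forkel} grows with the number of actions. The next lemma removes this dependence.

\begin{lemma}\label{lem:box}
Let $\delta:=1/12$ and $\alpha>12\Delta$. Along every solution of the flow, all logits lie in $[-\delta,3\delta]$ from some time on.
\end{lemma}

\begin{proof}
Fix $h$ and drop it from the notation. The solution is bounded, so the prefactor in \eqref{eq:sign} is bounded away from zero along it. As $\Delta/\alpha<\delta$, there is $c>0$ such that for all $x\ge0$ and all $a$,
\begin{equation}\label{eq:rule}
\theta_x(a)\le\bar\theta_x-\delta\ \Rightarrow\ \tfrac{\mathrm d}{\mathrm dx}\theta_x(a)\ge c,
\qquad
\theta_x(a)\ge\bar\theta_x+\delta\ \Rightarrow\ \tfrac{\mathrm d}{\mathrm dx}\theta_x(a)\le-c .
\end{equation}
Since $\bar\theta_x\ge0$, all logits are at least $-\delta$ from some time on. There is a later time $x_0$ with $\bar\theta_{x_0}\le\delta$. Otherwise the first rule would eventually make all logits positive, although they sum to zero. By \eqref{eq:mean}, $\avg\psi(\theta_{x_0})\le\delta e^\delta$.

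We claim that $\bar\theta_x<2\delta$ for all $x\ge x_0$. If not, let $x_1>x_0$ be the first time with $\bar\theta_{x_1}=2\delta$. The second rule, applied on $[x_0,x_1]$, gives $-\delta\le\theta_{x_1}(a)\le\max\{3\delta,\theta_{x_0}(a)\}$. The function $\psi$ decreases on $(-\infty,0]$, increases on $[0,\infty)$ and satisfies $\psi(-\delta)\le\psi(3\delta)$. So $\psi(\theta_{x_1}(a))\le\psi(3\delta)+\psi(\theta_{x_0}(a))$, and \eqref{eq:mean} yields the contradiction
\[
2\delta=\bar\theta_{x_1}\le\psi(3\delta)+\delta e^\delta=\big(3(e^{1/4}-1)+e^{1/12}\big)\delta<1.94\,\delta .
\]
By the claim and the second rule, all logits are at most $3\delta$ from some time on.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $P,P^*$ be strictly positive probability measures on a finite set, and let $\cG_0\subseteq\dots\subseteq\cG_N$ be a filtration in which $\cG_N$ contains all subsets. Let $\osc g\le1$, and put $v_j:=\E_P[g|\cG_j]$ and $v^*_j:=\E_{P^*}[g|\cG_j]$. Then
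\[
\E_P\sum_{j<N}\Var_P\big(v_{j+1}-v^*_{j+1}\,\big|\,\cG_j\big)\le38\,\KL(P\|P^*).
\]
\end{lemma}

\begin{proof}
All expectations and norms below refer to $P$, and a subscript $j$ on $\E$ or $\Var$ means conditioning on $\cG_j$. Put
\begin{gather*}
\mathsf K:=\KL(P\|P^*),\qquad D_j:=v_j-v^*_j\in[-1,1],\\
s_j^2:=\Var_j(D_{j+1}),\qquad\sigma_j^2:=\Var_j(v_{j+1}),\qquad S^2:=\E\sum_{j<N}s_j^2 .
\end{gather*}
Let $L:=P^*/P$ and $Z:=\sqrt L-1$. Using $1-y\le-\log y$, we have
\begin{equation}\label{eq:hellinger}
L-1=2Z+Z^2,\qquad\E Z^2=2\,\E[1-\sqrt L]\le-\E\log L=\mathsf K .
\end{equation}

\textit{Step 1: a maximal inequality.} Bayes' rule gives $\E_j[(g-v^*_j)L]=0$, so $D_j=\E_j[(g-v^*_j)(1-L)]$. Since $|g-v_j^*|\le1$ and $|D_j|\le1$, it follows that
\[
|D_j|\le2\,\E_j|Z|+\min\{1,\E_jZ^2\}.
\]
Doob's $L^2$ inequality gives $\|\max_j\E_j|Z|\|_2\le2\sqrt{\mathsf K}$. His weak $L^1$ inequality gives
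\[
\E\big[\min\{1,\max_j\E_jZ^2\}^2\big]=\int_0^12y\,P(\max_j\E_jZ^2>y)\,\mathrm dy\le2\mathsf K .
\]
Hence $\|\max_j|D_j|\|_2\le(4+\sqrt2)\sqrt{\mathsf K}$.

\textit{Step 2: a Carleson-type bound.} Let $M_j:=\max_{j'\le j}D_{j'}^2$ and $M_{-1}:=0$. Since $\E_j\sum_{j\le j'<N}\sigma_{j'}^2=\Var_j(g)\le\frac14$,
\[
X^2:=\E\sum_{j<N}D_j^2\sigma_j^2\le\E\sum_{j<N}(M_j-M_{j-1})\sum_{j\le j'<N}\sigma_{j'}^2\le\tfrac14\E M_{N-1}.
\]
With Step 1 this gives $4X\le(8+2\sqrt2)\sqrt{\mathsf K}\le11\sqrt{\mathsf K}$.

\textit{Step 3: the drift of $D$.} Let $L_j:=\E_{j+1}L/\E_jL$ and $\mathsf K_j:=-\E_j\log L_j\ge0$. The chain rule for relative entropy gives $\E\sum_{j<N}\mathsf K_j\le\mathsf K$. Put $f_j:=v^*_{j+1}-\E_jv^*_{j+1}$, so that $|f_j|\le1$ and $(\E_jf_j^2)^{1/2}\le s_j+\sigma_j$. As $v$ is a $P$-martingale and $v^*$ is a $P^*$-martingale,
\[
b_j:=\E_jD_{j+1}-D_j=v^*_j-\E_jv^*_{j+1}=\E_j[f_j(L_j-1)].
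\]
Applying \eqref{eq:hellinger} conditionally to $L_j$, and then Cauchy--Schwarz, we get $|b_j|\le2(s_j+\sigma_j)\sqrt{\mathsf K_j}+\mathsf K_j$.

\textit{Step 4: telescoping.} We have $\E_jD_{j+1}^2=s_j^2+(D_j+b_j)^2\ge s_j^2+D_j^2-2|D_j||b_j|$. Take expectations, sum over $j$ and use $D_N=0$. Steps 2 and 3 and Cauchy--Schwarz give
\[
S^2\le2\,\E\sum_{j<N}|D_j||b_j|\le4S\sqrt{\mathsf K}+4X\sqrt{\mathsf K}+2\mathsf K\le4S\sqrt{\mathsf K}+13\mathsf K .
\]
Hence $S^2\le(2+\sqrt{17})^2\,\mathsf K\le38\mathsf K$.
\end{proof}

Given $\theta$, define for arrays $z,z'$ indexed by pairs $(h,a)$
\[
\langle z,z'\rangle_t:=\sum_{h\in\cH_t}p_\theta(h)\Cov_{\pi_\theta(\cdot|h)}\big(z(h,\cdot),z'(h,\cdot)\big),\qquad\|z\|_t^2:=\langle z,z\rangle_t .
\]
These forms are always evaluated at $\theta$. They ignore additive constants at each $h$.

\begin{lemma}\label{lem:sensitivity}
Let $\theta,\theta^*\in\Theta$, and suppose that $u:=\theta-\theta^*$ satisfies $\osc u(h,\cdot)\le\frac12$ for all $h$. Let $0\le m\le l<T$, and let $g$ be a function of $\tau_{l+1}$ with $\osc g\le1$. Then
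\[
\sum_{t\le m}\|q^g_\theta-q^g_{\theta^*}\|_t^2\le55\Big(n\sum_{t<m}\|u\|_t^2+\sum_{t=m}^l\|u\|_t^2\Big).
\]
\end{lemma}

\begin{proof}
We begin with two general estimates. Fix $h$ and let $\mu_y:=\pi_{\theta^*+yu}(\cdot|h)$ for $y\in[0,1]$. The assumption on $u$ gives $\mu_y\le\sqrt e\,\mu_{y'}$ for all $y,y'\in[0,1]$. Consequently
\begin{equation}\label{eq:compare}
\Var_{\mu_y}\le\sqrt e\,\Var_{\mu_{y'}},\qquad
\KL(\mu_1\|\mu_0)=\int_0^1y\Var_{\mu_y}(u(h,\cdot))\,\mathrm dy\le\frac{\sqrt e}2\Var_{\mu_1}(u(h,\cdot)).
\end{equation}
So in the chain rule for relative entropy, if $\tau_t$ has its law under $P_\theta$, then using $\theta$ instead of $\theta^*$ at time $t$ contributes at most $\frac{\sqrt e}2\|u\|_t^2$.

Next, for a function $f$ of the trajectory let $X^i_t:=\E_\theta[f|\tau^i_t,a^i_t]-\E_\theta[f|\tau^i_t]$. This variable has mean zero given $\tau_t$ and the other agents' actions at time $t$. Hence the $X^i_t$ are pairwise orthogonal. Also $\E_\theta[fX^i_t]=\E_\theta[(X^i_t)^2]$, so Bessel's inequality gives
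\begin{equation}\label{eq:bessel}
\sum_{t<T}\|q^f_\theta\|_t^2=\sum_{i,t}\E_\theta[(X^i_t)^2]\le\E_\theta[f^2].
\end{equation}

Let $\theta^{[j]}$ agree with $\theta$ at times $t<j$ and with $\theta^*$ at times $t\ge j$, and write $q^{[j]}:=q^g_{\theta^{[j]}}$. Let $|z|^2:=\sum_{t\le m}\|z\|_t^2$. We bound the seminorm $|\cdot|$ of each term in
\[
q^g_\theta-q^g_{\theta^*}=(q^{[m]}-q^{[0]})+(q^g_\theta-q^{[m+1]})+(q^{[m+1]}-q^{[m]}).
\]

\textit{Changes before time $m$.} Fix an agent $i$. An AOH contains the agent's earlier observations and actions, so $\cG_{2t}:=\sigma(\tau^i_t)$ and $\cG_{2t+1}:=\sigma(\tau^i_t,a^i_t)$, for $t<T$, form a filtration. Let $\cG_{2T}$ contain all subsets. Apply Lemma~\ref{lem:martingale} with $P=P_{\theta^{[m]}}$ and $P^*=P_{\theta^*}$, and keep only the terms $j=2t$ with $t\le m$. At these times $p_{\theta^{[m]}}(h)=p_\theta(h)$, so
\[
\sum_{t\le m}\ \sum_{h\in\cH_t\text{ of agent }i}p_\theta(h)\Var_{\pi_{\theta^{[m]}}(\cdot|h)}\big((q^{[m]}-q^{[0]})(h,\cdot)\big)\le38\cdot\frac{\sqrt e}2\sum_{t<m}\|u\|_t^2 .
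\]
Replacing $\pi_{\theta^{[m]}}$ by $\pi_\theta$ costs a factor of at most $\sqrt e$. Summing over agents and using $19e<52$, we obtain
\begin{equation}\label{eq:past}
|q^{[m]}-q^{[0]}|^2\le52\,n\sum_{t<m}\|u\|_t^2 .
\end{equation}

\textit{Changes after time $m$.} The law of $\tau_{m+1}$ is the same under $\theta$ and $\theta^{[m+1]}$. So at times $t\le m$ we have $q^g_\theta-q^{[m+1]}=q^f_\theta$, where $f:=\E_\theta[g|\tau_{m+1}]-\E_{\theta^*}[g|\tau_{m+1}]$. By Pinsker's inequality, $f^2$ is at most half the relative entropy between the two conditional laws of $\tau_{l+1}$ given $\tau_{m+1}$. The chain rule and \eqref{eq:bessel} give
\begin{equation}\label{eq:future}
|q^g_\theta-q^{[m+1]}|^2\le\frac{\sqrt e}4\sum_{t=m+1}^l\|u\|_t^2\le\sum_{t=m+1}^l\|u\|_t^2 .
\end{equation}

\textit{Changes at time $m$.} The same argument with $f:=\E_{\theta^{[m+1]}}[g|\tau_m]-\E_{\theta^{[m]}}[g|\tau_m]$ gives
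\[
\sum_{t<m}\|q^{[m+1]}-q^{[m]}\|_t^2\le\frac{\sqrt e}4\|u\|_m^2 .
\]
For the term $t=m$, fix $\tau_m$. For a joint action $a$ put $\varphi(a):=\E_{\theta^*}[g|\tau_m,a_m=a]$. Let $\mu^i_y:=\pi_{\theta^*+yu}(\cdot|\tau^i_m)$, and let $\E^y$ be the expectation under $\bigotimes_i\mu^i_y$. Let $u^i:=u(\tau^i_m,\cdot)$, and let $\tilde u^i$ be $u^i$ minus its $\mu^i_y$-mean. The functions $\varphi^i_y(a^i):=\E^y[\varphi|a^i]$ satisfy
\[
\partial_y\varphi^i_y(a^i)=\E^y\Big[\varphi\sum_{j\ne i}\tilde u^j(a^j)\,\Big|\,a^i\Big].
\]
Take functions $z^i(a^i)$ with $\E^yz^i=0$ and $\sum_i\E^y[(z^i)^2]\le1$, and set $Y:=\sum_{i<j}(z^i\tilde u^j+z^j\tilde u^i)$. The summands have mean zero and are pairwise orthogonal, so $\E^yY^2\le2\sum_j\Var_{\mu^j_y}(u^j)$. Since $\osc\varphi\le1$,
\[
\sum_i\E^y[z^i\,\partial_y\varphi^i_y]=\E^y[\varphi Y]\le\tfrac12(\E^yY^2)^{1/2}.
\]
Taking the supremum over $(z^i)$ gives $\sum_i\Var_{\mu^i_y}(\partial_y\varphi^i_y)\le\frac12\sum_j\Var_{\mu^j_y}(u^j)$. Apply \eqref{eq:compare} on both sides and integrate over $y$, using convexity of the variance. This yields
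\[
\sum_i\Var_{\mu^i_1}(\varphi^i_1-\varphi^i_0)\le\frac e2\sum_j\Var_{\mu^j_1}(u^j).
\]
For $h\in\cH_m$ of agent $i$, the function $(q^{[m+1]}-q^{[m]})(h,\cdot)$ is the average of $\varphi^i_1-\varphi^i_0$ over $\tau_m\sim P_\theta(\cdot|h)$. Averaging the last inequality over $\tau_m$ and using convexity again gives $\|q^{[m+1]}-q^{[m]}\|_m^2\le\frac e2\|u\|_m^2$. Since $\frac{\sqrt e}4+\frac e2<2$,
\begin{equation}\label{eq:present}
|q^{[m+1]}-q^{[m]}|^2\le2\|u\|_m^2 .
\end{equation}

The lemma follows from \eqref{eq:past}--\eqref{eq:present} by the triangle inequality and Cauchy--Schwarz, as $52+1+2=55$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the continuous map that sends $\theta$ to $Q_\theta/\alpha$, centered at each $h$. By \eqref{eq:decomp} it takes values in the compact convex set $\{\theta\in\Theta:\osc\theta(h,\cdot)\le\Delta/\alpha\text{ for all }h\}$. Brouwer's theorem gives a fixed point $\theta^\alpha$ in this set, and $F(\theta^\alpha)=0$.

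Write $u:=\theta-\theta^\alpha$ and $\rho:=n^{-1/T}$, and define
\[
\mathcal N:=\{\theta\in\Theta:\osc u(h,\cdot)\le\tfrac12\text{ for all }h\},\qquad
V(\theta):=\frac12\sum_{t<T}\rho^t\sum_{h\in\cH_t}\sum_au(h,a)^2 .
\]
The set $\mathcal N$ is a compact neighborhood of $\theta^\alpha$. By Lemma~\ref{lem:box}, every solution of the flow lies in $\mathcal N$ from some time on, because $4\delta+\Delta/\alpha<\frac12$.

Let $\theta\in\mathcal N$ and fix $l<T$. Put $c_m:=\rho^m-\rho^{m+1}$ for $m<l$ and $c_l:=\rho^l$. These weights are non-negative and satisfy $\sum_{m=t}^lc_m=\rho^t$. Apply Lemma~\ref{lem:sensitivity} to a rescaled $g_l$, multiply by $c_m$ and sum over $m\le l$:
\[
\sum_{t\le l}\rho^t\|q^{g_l}_\theta-q^{g_l}_{\theta^\alpha}\|_t^2\le55(\osc g_l)^2\sum_{t\le l}(n\rho^{t+1}+1)\|u\|_t^2\le110\,\Lambda^2(\osc g_l)^2\sum_{t\le l}\rho^t\|u\|_t^2 .
\]
The last step uses $n\rho=\Lambda^2$ and $\Lambda^2\rho^t\ge\Lambda^2\rho^{T-1}=1$. By \eqref{eq:decomp}, Cauchy--Schwarz and Definition~\ref{def:scale},
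\begin{align*}
\sum_t(\rho\gamma)^t\langle u,Q_\theta-Q_{\theta^\alpha}\rangle_t
&=\sum_l\sum_{t\le l}\rho^t\langle u,q^{g_l}_\theta-q^{g_l}_{\theta^\alpha}\rangle_t\\
&\le11\Lambda\sum_t\rho^t\|u\|_t^2\sum_{l\ge t}\osc g_l\le11\Lambda\Delta\sum_t(\rho\gamma)^t\|u\|_t^2 .
\end{align*}
Since $Q_{\theta^\alpha}-\alpha\theta^\alpha$ is constant at each $h$, equation \eqref{eq:field} now gives
\[
\langle\nabla V(\theta),F(\theta)\rangle=\sum_t(\rho\gamma)^t\langle u,Q_\theta-Q_{\theta^\alpha}-\alpha u\rangle_t\le-(\alpha-11\Lambda\Delta)\sum_t(\rho\gamma)^t\|u\|_t^2 .
\]
On $\mathcal N$ the weights $p_\theta(h)\pi_\theta(a|h)$ are bounded away from zero, and $u$ is centered. So there is $c>0$ with $\langle\nabla V,F\rangle\le-cV$ on $\mathcal N$.

It follows that $\theta^\alpha$ is stable and that every solution converges to it exponentially fast. This proves (b), and shows that there is no other zero. Part (c) follows from Lemma~\ref{lem:bounded}.

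For equivariance we argue as in \cite[Lemma A.2]{forkel}. A symmetry $\phi$ satisfies $P_{\phi\theta}(\phi\tau_T)=P_\theta(\tau_T)$ and preserves rewards, so $Q_{\phi\theta}(\phi h,\phi a)=Q_\theta(h,a)$. Thus $\phi$ maps zeros of $F$ to zeros of $F$, and uniqueness gives $\phi\theta^\alpha=\theta^\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The games in this appendix and the next have the following form. The initial state selects a hidden \textit{scenario}, together with all other random choices of the environment. The state records these choices, the time and the past actions. At each time some agents are \textit{called} to act. An agent that is not called observes a blank and has one dummy action. No agent is called twice in an episode, so the AOH of a called agent is determined by the time and its current observation. The return is paid at the last step, and $\gamma=1$.

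We construct a game with returns in $[-1,1]$ that has the stated properties at some coefficient $\alpha_0\ge\Lambda/40$. This suffices: after multiplying the rewards by $\alpha/\alpha_0$, the properties hold at $\alpha$, and the range of the return is at most $80\alpha/\Lambda\le\Delta$.

\paragraph{A trapping criterion:} Let called agents choose between $+1$ and $-1$ with logits $(z_h,-z_h)$, so that the mean action is $\tanh z_h$. By \eqref{eq:field},
\[
\frac{\mathrm dz_h}{\mathrm dx}=w_h(z)\big(G_h(z)-z_h\big),\qquad w_h>0,\qquad G_h:=\frac{Q(h,+1)-Q(h,-1)}{2\alpha_0}.
\]
Suppose that a vector $\ell$ satisfies, coordinatewise,
\begin{equation}\label{eq:trap}
z\ge\ell\ \Longrightarrow\ G(z)\ge\ell .
\end{equation}
Then the vector field never points out of the orthant $\{z\ge\ell\}$, which is therefore forward invariant. As $G$ is continuous and bounded, Brouwer's theorem gives a zero of $F$ in the orthant. It is thus enough to find $\ell$ satisfying \eqref{eq:trap}, and an AOH $h$ with $\ell_h>0$ at which equivariance forces $z_h=0$.

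\paragraph{The case $\Lambda<20$:} Call two agents at time $0$, and let the return be the product of their actions, as in \eqref{eq:payoff}. With $\alpha_0=\frac12$ we have $G_1=2\tanh z_2$ and $G_2=2\tanh z_1$, so $\ell=(1,1)$ satisfies \eqref{eq:trap}. Negating both actions is a symmetry, and it forces $z_1=0$.

\paragraph{The case $\Lambda\ge20$:} Here $T\ge2$ and $n\ge400$. Put $\alpha_0:=\Lambda/40\ge\frac12$. Let $k$ be the largest odd number with $2k+1\le n$, so that $k\ge n/4$. We use one leader and two teams of $k$ agents; the remaining agents are never called.

Layer $0$ is the leader. For $1\le t<T$, layer $t$ is the first team if $t$ is odd and the second team if $t$ is even. Layer $t$ is called only at time $t$. When called, the leader observes a symbol $*$, and a team member observes a sign $\sigma\in\{\pm1\}$. We say that a layer is \textit{polled} if all its members are called, with independent uniform signs if it is a team. Let $\maj_t$ be the majority of the actions of layer $t$. The scenarios have probabilities proportional to the following weights.
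\begin{itemize}
\item \textit{Private $(t,i,\sigma)$}, of weight $1$, for each $1\le t<T$, member $i$ of layer $t$ and sign $\sigma$. Only $i$ is called, at time $t$ and with sign $\sigma$. The return is $\sigma$ times its action.
\item \textit{Relay $t$}, of weight $2$, for each $1\le t<T$. Layer $t-1$ is polled. Then every member of layer $t$ is called with sign $-\maj_{t-1}$. The return is $0$.
\item \textit{Closing}, of weight $2$. Layers $0$ and $T-1$ are polled. The return is $\maj_0\cdot\maj_{T-1}$.
\end{itemize}
Negating all signs and all non-dummy actions is a symmetry. It fixes the leader's AOH $*$, so equivariant policies have $z_*=0$.

Let $M_t$ be the mean of $\maj_t$ when layer $t$ is polled. It is increasing in each logit of that layer, and $M_0=\tanh z_*$. The AOH $(t,i,\sigma)$ occurs with weight $1$ in its private scenario, with weight $1-\sigma M_{t-1}$ in relay $t$, and with weight $1$ in the one scenario where layer $t$ is polled. The leader is called in relay $1$ and in the closing scenario. Therefore
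\begin{equation}\label{eq:targets}
G_*=\frac{M_{T-1}}{2\alpha_0},\qquad G_{t,i,\sigma}=\frac{\sigma+\one\{t=T-1\}\,M_0I_i}{\alpha_0(3-\sigma M_{t-1})},
\end{equation}
where $I_i\ge0$ is the probability that the other members of layer $T-1$ tie in a poll.

Let $m_k(y)$ be the mean of the majority of $k$ independent signs with mean $y$. Then $m_k(0)=0$, and the standard bound $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ gives
\[
m_k'(0)=k\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\sqrt{k/2}.
\]
For $M\in[-1,1]$ define
\[
f(M):=m_k\Big(\frac12\tanh\frac1{\alpha_0(3-M)}-\frac12\tanh\frac1{\alpha_0(3+M)}\Big).
\]
We have $f(0)=0$. Since $\alpha_0\ge\frac12$ and $\cosh^{-2}(2/3)>0.66$,
\[
f'(0)=\frac{m_k'(0)}{9\alpha_0\cosh^2(1/(3\alpha_0))}\ge\frac{\sqrt k}{20\alpha_0}\ge\frac{\sqrt n}{40\alpha_0}=n^{1/(2T)} .
\]
Let $f^{\circ t}$ be the $t$-fold iterate of $f$. The map $\mu\mapsto\tanh\big(f^{\circ(T-1)}(\mu)/(2\alpha_0)\big)$ vanishes at $0$, and its derivative there is at least $\Lambda/(2\alpha_0)=20$. So there is $\mu_0\in(0,1)$ at which its value is at least $\mu_0$. Put
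\[
\mu_t:=f^{\circ t}(\mu_0),\qquad\ell_*:=\operatorname{artanh}\mu_0>0,\qquad\ell_{t,i,\sigma}:=\frac{\sigma}{\alpha_0(3-\sigma\mu_{t-1})}.
\]
Let $z\ge\ell$. By monotonicity, $M_t\ge\mu_t$ for all $t$. Then \eqref{eq:targets} gives $G_*\ge\mu_{T-1}/(2\alpha_0)\ge\ell_*$. It also gives $G_{t,i,\sigma}\ge\ell_{t,i,\sigma}$, because $M_0I_i\ge0$ and $M\mapsto\sigma/(3-\sigma M)$ is increasing for both signs. This proves \eqref{eq:trap}. \qed

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}

By rescaling the rewards and $\eta_0$ we may take $\alpha=1$. We use the following form of \cite[Theorem 1]{pemantle}. Consider \eqref{eq:sa} with $F$ of class $C^2$ and the steps of Theorem~\ref{thm:cycle}. Let $\theta^*$ be a zero of $F$ at which the Jacobian has an eigenvalue with positive real part. Suppose that there are $c,C>0$ such that, whenever $\theta_k$ lies in some fixed neighborhood of $\theta^*$,
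\begin{equation}\label{eq:noise}
\|\xi_{k+1}\|\le C\quad\text{and}\quad\E[\max\{0,\langle v,\xi_{k+1}\rangle\}\mid\mathcal F_k]\ge c\quad\text{for all unit vectors }v\in\Theta .
\end{equation}
Then $\theta_k\to\theta^*$ has probability zero.

\paragraph{The game:} For $j=0,1,2,3$, \textit{node $j$} is the AOH of being called at time $j$, with observation $j$. It belongs to the first agent if $j$ is even and to the second if $j$ is odd. Its legal actions are ``go'' and $K_j$ copies of ``stay'' with identical effects. Here $K_0=1$ and $K_1=K_2=K_3=K$, where $\lambda:=\log K\ge12$ will be chosen large. Let $B_j$ be the indicator that node $j$ goes. There are seven equally likely scenarios.
\begin{itemize}
\item \textit{Private $j$}, for $j=1,2,3$. Only node $j$ is called. The return is $1+\frac52\lambda B_j$.
\item \textit{Relay $j$}, for $j=1,2,3$. Node $j-1$ is called, and if it stays then node $j$ is called. The return is $1$.
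\item \textit{Closing}. Nodes $0$ and $3$ are called. The return is $1-(B_0-\frac12)(B_3-\frac12)$.
\end{itemize}
Let $z_j$ be the log-odds of going at node $j$. The probability of going is $\frac12+y_j$, where $y_j:=\frac12\tanh(z_j/2)$. Then $7p_\theta(0)=2$, and $7p_\theta(j)=\frac52-y_{j-1}$ for $j\ge1$. For $j=0,1,2,3$, the quantity $7p_\theta(j)\big(Q_\theta(j,\text{go})-Q_\theta(j,\text{stay})\big)$ equals $-y_3$, $\frac52\lambda$, $\frac52\lambda$ and $\frac52\lambda-y_0$, respectively.

Let $\Theta'\subseteq\Theta$ be the subspace on which the copies of ``stay'' at each node have equal logits. The copies have equal $Q$-values, so $F$ maps $\Theta'$ into itself and all zeros of $F$ lie in $\Theta'$. The $z_j$ are affine coordinates on $\Theta'$, with $\theta(j,\text{go})-\theta(j,\text{stay})=z_j+\log K_j$. By \eqref{eq:field}, the flow on $\Theta'$ is $\mathrm dz_j/\mathrm dx=\frac17(1+1/K_j)(\frac14-y_j^2)R_j$, where
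\[
R_0=-y_3-2z_0,\qquad R_j=\lambda y_{j-1}-\one\{j=3\}\,y_0-(\tfrac52-y_{j-1})z_j\quad(j=1,2,3).
\]

\paragraph{The zero is unique:} The point $z=0$ is a zero; call it $\theta^*$. Now consider any zero. For $j=1,2$, the equation $R_j=0$ shows that $y_j$ has the sign of $y_{j-1}$, and that $|z_j|\ge\lambda|y_{j-1}|/3\ge4|y_{j-1}|$. Since $|y_{j-1}|<\frac12$, this gives $|y_j|\ge\frac12\tanh(2|y_{j-1}|)\ge\frac12|y_{j-1}|$. Hence $\lambda|y_2|\ge3|y_0|$, and $R_3=0$ shows that $y_3$ has the sign of $y_0$. On the other hand, $R_0=0$ shows that $y_3$ has the sign of $-y_0$. So $y_0=0$, and then $z=0$.

\paragraph{The zero is unstable:} Put $w_0:=1/14$ and $w:=(1+1/K)/28$. Since $y_j=z_j/4+O(z_j^3)$, the linearization on $\Theta'$ at $\theta^*$ is
\[
\frac{\mathrm dz_0}{\mathrm dx}=-w_0\big(2z_0+\tfrac14z_3\big),\qquad
\frac{\mathrm dz_j}{\mathrm dx}=w\big(\tfrac\lambda4z_{j-1}-\tfrac14\one\{j=3\}z_0-\tfrac52z_j\big)\quad(j=1,2,3).
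\]
Its characteristic polynomial is
\[
(\zeta+2w_0)(\zeta+\tfrac52w)^3-\tfrac1{16}w_0w(\zeta+\tfrac52w)^2+A,\qquad A:=w_0w^3\lambda^3/256 .
\]
As $K\to\infty$, we have $w\to1/28$ and $A\to\infty$. After substituting $\zeta=A^{1/4}\omega$ and dividing by $A$, the polynomial converges coefficientwise to $\omega^4+1$, which has the root $e^{\mathrm i\pi/4}$. So for large $K$ there is an eigenvalue with positive real part. Fix such a $K$. Since $\Theta'$ is invariant, this is also an eigenvalue of the Jacobian on $\Theta$.

\paragraph{The noise excites every direction:} The noise is $\hat F(\theta,\tau_T)-F(\theta)$, which is uniformly bounded. Suppose that $\langle v,\hat F(\theta,\tau_T)\rangle$ does not depend on $\tau_T$, for some $\theta,v\in\Theta$. Let $\bar v(j)$ be the mean of $v(j,\cdot)$ under $\pi_\theta(\cdot|j)$. In the scenario private $j$, with action $a$ and return $R(a)>0$,
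\[
\langle v,\hat F\rangle=\langle v,\nabla_\theta\Ent(\pi_\theta(\cdot|j))\rangle+R(a)\big(v(j,a)-\bar v(j)\big).
\]
So $v(j,a)-\bar v(j)$ has the same sign for all $a$. Its mean is zero, so it vanishes. As $v$ is centered, $v(j,\cdot)=0$ for $j=1,2,3$. The same argument in relay $1$ then gives $v(0,\cdot)=0$, and so $v=0$.

Thus $\E_\theta[\max\{0,\langle v,\hat F-F\rangle\}]>0$ for all $\theta$ and all unit vectors $v$. This expression is continuous in $(\theta,v)$, so \eqref{eq:noise} holds on every compact neighborhood of $\theta^*$. By Pemantle's theorem, $\theta_k\to\theta^*$ has probability zero.

\paragraph{There is no other limit:} The martingale $\sum_k\eta_k\xi_{k+1}$ is bounded in $L^2$, so it converges almost surely. On this event, if $\theta_k\to\theta_\infty$, then $\sum_k\eta_kF(\theta_k)$ converges. Since $\sum_k\eta_k=\infty$, this forces $F(\theta_\infty)=0$, that is, $\theta_\infty=\theta^*$. So almost surely $\theta_k$ has no limit. By Lemma~\ref{lem:bounded} the sequence is almost surely bounded, so it has at least two accumulation points. The map $\theta\mapsto\pi_\theta$ is continuous and injective on $\Theta$, and hence $\pi_{\theta_k}$ has no limit either. \qed

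\end{document}
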